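# Concentration of Power in Liquid Democracy: Game-Theoretic Bounds on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquid democracy is often criticized for letting a few *super-voters* collect many votes. We show that strategic delegation prevents this in the default delegation model of Brill et al. [2026], where voters lie on a line, provided that everyone votes with probability at least $p>0$. In every pure Nash equilibrium, for arbitrary positions and tolerances, each voter's expected voting weight is bounded by a polynomial in $1/p$ that does not depend on the number $n$ of voters. Suppose further that $p$ is fixed, tolerances lie between a positive constant and $1$, and voters are at least $n^{-O(1)}$ apart. Then, on each left–right issue, only $O(\log n)$ ballots in expectation are lost or cast for the wrong side, and this order is tight. Both bounds extend to arbitrary profiles, with an extra term linear in the number of voters who are not best-responding. In Euclidean spaces of large constant dimension, by contrast, an equilibrium can give one voter polynomial weight even at 99% turnout.

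## 1 Introduction

In liquid democracy, a participant who does not vote passes their ballot to a delegate, who may pass it on in turn. The aim is to give absent participants a voice. The best-known risk is that ballots pile up with a few people, as was observed in the German Pirate Party [Kling et al., 2015]. This raises two basic questions. Does delegation concentrate power? And does the delegated vote resemble the vote that the whole electorate would have cast?

Brill et al. [2026] recently proposed a model in which both questions can be asked about self-interested voters. In their *default delegation model*, each voter has a position on a line and votes with some probability. Before turnout is known, each voter names one fallback delegate, hoping to be represented by someone nearby. Brill et al. use the model to explain why rational voters form delegation cycles.

Voters in this game care neither about the distribution of power nor about the election result, and it is natural to expect that they will flock to the most reliable participants. We prove that they do not. As long as voting probabilities are bounded away from zero, a voter on the line can have large expected weight only if a constant fraction of that weight comes from voters who would gain by delegating elsewhere.

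### 1.1 Related Work

**Concentration of Power.** Kahng et al. [2021] and Caragiannis and Micha [2019] show that concentrated weight can make liquid democracy less accurate than direct voting. Gölz et al. [2021] reduce the maximum weight by letting a planner choose among several delegation options per voter. Halpern et al. [2023] bound it, in some cases by $O(\log n)$, when delegations follow prescribed random processes.

The closest work is that of Grossi et al. [2026], who introduce and characterize *expected voting weight* as a measure of power under default delegations. They observe that it is bounded on paths and linear on stars, and they suggest that transitivity can limit power. They take the delegation graph as given. We bound their measure on the graphs that strategic voters choose.

**Proxy Voting on a Line.** Cohensius et al. [2017] show that delegating to the nearest *active* voter brings the weighted median closer to the population median. Their rule requires knowing who is active, whereas default delegates are chosen in advance.

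**Delegation Games.** Equilibria under other utility models are studied by Bloembergen et al. [2019] and Zhang and Grossi [2021]. For default delegations, Brill et al. [2026] show that pure equilibria need not exist, although best-response dynamics found one in all 20,000 of their test instances. Their bound on the additive Price of Anarchy is linear in $n$, and they do not bound voting weights or tally errors.

Two of our auxiliary steps adapt known ideas. Our in-degree bound combines the deviation that Brill et al. use to study the entry points of cycles with the angle argument familiar from nearest-neighbor graphs [Eppstein et al., 1997]. The passage from bounded expectations to exponential tails is a tree version of a percolation result of Aizenman and Newman [1984].

### 1.2 Our Contribution

All results concern pure profiles and assume that every voter votes independently with probability at least $p>0$.

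**Voting Weights in Nash Equilibria.** Our main result, in Section 3, is that every expected voting weight in every equilibrium on the line is $O(p^{-12})$, for arbitrary positions and tolerances. For fixed $p$, the largest realized weight is $O(\log n)$ with high probability. The bound on expected weight has a version for every profile, so it is informative even when no equilibrium exists.

**Accuracy of Nash Equilibria.** In Section 4, we fix $p$ and assume that tolerances lie between a positive constant and $1$. If voters are at least $\delta$ apart, every equilibrium reproduces the full-turnout tally of each left–right issue up to $O(\log(1/\delta))$ votes in expectation. We give a matching lower bound.

**Higher Dimensions.** In Section 5, we show that the geometry matters. In $\mathbb R^D$ with $D$ large, equilibrium weights are guaranteed to stay bounded only if abstention probabilities are exponentially small in $D$.

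The proofs are given in the Appendix.

## 2 The Default Delegation Model

We recall the model of Brill et al. [2026] and add the notions that we need.

**Instances.** There is a set $V$ of $n$ voters. Voter $i$ has a position $x_i\in[0,1]$, a tolerance $\tau_i\ge0$, and a voting probability $p_i$. Positions are distinct, and voters vote or abstain independently. Throughout, $p\in(0,1)$ is a lower bound on all $p_i$.

**Default Delegations.** A profile $\boldsymbol d$ assigns to each voter $i$ a delegate $d(i)\in V$, possibly $i$ itself. The *path* of $i$ is the sequence $i,d(i),d(d(i)),\dots$, stopped before the first repetition. The first voter on it who votes is the *ultimate delegate* of $i$. If there is none, the ballot of $i$ is *lost*.

**Voter Utility.** Voter $i$ receives $\tau_i-|x_i-x_j|$ if the ultimate delegate is $j$, and $0$ if the ballot is lost. We write $u_i(\boldsymbol d)$ for the expectation of this amount.

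**Definition 1.** Voter $i$ is *stable* in $\boldsymbol d$ if no change of $d(i)$ alone increases $u_i$. Let $U(\boldsymbol d)$ be the set of voters who are not stable. The profile is a *Nash equilibrium* if $U(\boldsymbol d)=\emptyset$.

**Voting Weight.** The ballot of $i$ *reaches* $k$ if $k$ lies on the path of $i$ and everyone before $k$ on that path abstains. Let $w_{ik}$ be the probability of this event, so that $w_{kk}=1$. Let $Z_k$ be the number of ballots that reach $k$, which is the weight that $k$ casts if $k$ votes. Following Grossi et al. [2026], the *expected voting weight* of $k$ is
$$\mathrm{EVW}(k)=\mathbb E[Z_k]=\sum_{i\in V}w_{ik}.$$

**Example 1.** Let $x_0<x_1<\dots<x_{n-1}$. Voter $0$ always votes, all others vote with probability $p$, and all tolerances equal $2(1-p)^{-n}$.

If everyone delegates to voter $0$, then $\mathrm{EVW}(0)=1+(1-p)(n-1)$. However, every voter $i\ge2$ gains by switching to voter $1$.

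The chain with $d(0)=0$ and $d(i)=i-1$ for $i\geq 1$ is an equilibrium. Among the choices $j<i$, voter $i-1$ gives the closest ultimate delegate in expectation. A choice $j\ge i$ loses the ballot of an abstaining $i$ with probability at least $(1-p)^n$, which costs more than any distance. In the chain, $\mathrm{EVW}(0)=\sum_{l=0}^{n-1}(1-p)^l$.

## 3 Voting Weights in Nash Equilibria

In Example 1, the super-voter's weight came almost entirely from voters with a profitable deviation. Our main theorem shows that a large weight always rests on such voters.

**Theorem 1.** *There is a number $\chi=\chi(p)=O(p^{-12})$ with the following property. In every instance on the line with voting probabilities at least $p$, for every profile $\boldsymbol d$ and every voter $k$,*
$$\mathrm{EVW}(k)\le\chi\cdot\Big(1+\sum_{i\in U(\boldsymbol d)}w_{ik}\Big).$$
*In particular, $\mathrm{EVW}(k)\le\chi$ in every Nash equilibrium.*

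The chain in Example 1 shows that $\chi\ge1/p$, so some assumption on turnout is needed. A bound on in-degrees would not be enough to prove the theorem: if everyone votes with probability $p<1/2$, the root of a complete binary tree has expected weight $n^{\Omega(1)}$.

The proof measures depth in a delegation tree so that a ballot at depth $s$ reaches the root with probability $e^{-s}$. Stability forces different branches at the same depth to keep apart, by an amount that depends on how far their ballots travel. A potential function then shows that, at any one distance scale, the number of branches grows at most like $e^{(1-p/30)s}$. A second deviation argument shows that only polynomially many scales are occupied. Ballots are therefore absorbed faster than the tree can branch.

Bounded expectations also control the weights in an actual election, simultaneously for all groups of voters.

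**Theorem 2.** *Consider a Nash equilibrium of an instance on the line with voting probabilities at least $p$, and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, every nonempty $Q\subseteq V$ satisfies*
$$\sum_{k\in Q}Z_k\le4\chi^2\,|Q|\,\ln\frac{2n}{\varepsilon|Q|}.$$

For fixed $p$ and $\varepsilon$, any group holding a constant fraction of the $n$ ballots thus has $\Omega(n)$ members. Taking $\varepsilon=1/n$ shows that the maximum weight is $O(\log n)$ with high probability. This order is attained by the chain in Example 1, which with high probability contains $\Omega(\log n)$ consecutive abstainers.

## 4 Accuracy of Nash Equilibria

We next compare the delegated vote with full turnout. A *left–right issue* is a threshold $t$ different from all positions. Voters to its left support one alternative, and voters to its right support the other. A voter is *miscounted* if their ballot is lost or their ultimate delegate lies on the other side of $t$.

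Without delegation, every abstainer is miscounted, and unequal turnout on the two sides can shift the margin by $\Theta(n)$. Strategic delegation removes almost all of this error.

**Theorem 3.** *For all $p\in(0,1)$ and $\tau\in(0,1]$ there is a constant $C$ with the following property. Consider an instance on the line with voting probabilities at least $p$, tolerances in $[\tau,1]$, and pairwise distances at least $\delta$, where $0<\delta\le1/2$. For every profile $\boldsymbol d$ and every left–right issue, the expected number of miscounted voters is at most*
$$C\big(\ln(1/\delta)+|U(\boldsymbol d)|\big).$$

Positions may be heavily clustered, and turnout may depend on position in any way. For $\delta=n^{-O(1)}$, the expected error in equilibrium is $O(\log n)$.

Each miscounted voter changes the margin by at most two. By Markov's inequality, an alternative that wins by $\Delta$ votes under full turnout therefore wins in equilibrium with probability at least $1-2C\ln(1/\delta)/\Delta$. The logarithm in Theorem 3 cannot be removed.

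**Observation 4.** *There are arbitrarily large instances with voting probabilities at least $1/2$, tolerances $1/2$, and pairwise distances $\Omega(1/n)$ that have an equilibrium and an issue with $\Omega(\log n)$ miscounted voters in expectation.*

## 5 Nash Equilibria in Higher Dimensions

Brill et al. [2026] propose studying their model in other metric spaces. We now let the positions be distinct points of $\mathbb R^D$, with Euclidean distances, and keep everything else unchanged.

**Theorem 5.** *Let $b=\max\{2D,\lfloor e^{D/200}\rfloor\}$.*

1. *If every voter abstains with probability at most $3^{-D}/2$, then $\mathrm{EVW}(k)\le3$ for every voter $k$ in every Nash equilibrium in $\mathbb R^D$.*
2. *Let $1/b<q\le1/100$. There are arbitrarily large instances in $\mathbb R^D$, with equal tolerances and abstention probabilities at most $q$, that have a Nash equilibrium in which some voter $k$ satisfies*
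$$\mathrm{EVW}(k)\ge(n/2)^{1-\ln(1/q)/\ln b}.$$

At 99% turnout, polynomial weights thus occur in every dimension $D\ge51$, and the exponent is $1-O(1/D)$. On the line, a turnout of 1% already keeps expected weights bounded.

## 6 Conclusion

On a line, and with turnout bounded away from zero, voters who only seek good representation for themselves also keep power dispersed. Under the further assumptions of Theorem 3, they nearly reproduce the full-turnout vote. Neither conclusion requires a weight cap or a planner. Persistent super-voters must therefore be explained by features outside these assumptions, such as very low turnout, restricted choice of delegates, several dimensions of opinion, or voters who do not best-respond.

We have not optimized the dependence on $p$, and our constants are too large to give numerical guarantees for small platforms. It is open whether $O(1/p)$ is the true order in Theorem 1. It is also open whether expected weights stay bounded in the plane for every fixed $p$.

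## A Omitted Proofs

We first rewrite utilities as costs. A *lottery* is a distribution $\nu$ on $V\cup\{\bot\}$, where $\bot$ stands for a lost ballot, and $[i]$ denotes the point mass at $i$. The cost of $\nu$ to voter $i$ is
$$C_i(\nu)=\sum_{y\in V}\nu(y)\,|x_i-x_y|+\tau_i\,\nu(\bot).$$
Let $\nu_j$ be the distribution of the ultimate delegate of $j$, and let $\lambda_j=\nu_j(\bot)\le1-p$.

For $p_i<1$, let $c_i$ be the expected cost of $i$ given that $i$ abstains. Then $u_i=\tau_i-C_i(\nu_i)=\tau_i-(1-p_i)c_i$, so a stable voter minimizes $c_i$. In particular, if $i$ is stable and $p_i<1$, then
$$c_i\le\tau_i,\qquad\text{and}\qquad c_i\le C_i(\nu_j)\ \text{ whenever the path of $j$ avoids $i$}.\tag{1}$$
Call a voter *terminal* if they lie on a cycle or a self-loop. If $i$ is not terminal and $p_i<1$, then
$$c_i=C_i(\nu_{d(i)}),\qquad\nu_i=p_i[i]+(1-p_i)\nu_{d(i)}.\tag{2}$$
Finally, let $\mu_j$ be the distribution of the position of the ultimate delegate of $j$, given that the ballot is not lost. With $\gamma_j(x)=\int|x-z|\,\mathrm d\mu_j(z)$, we have
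$$\tau_i-C_i(\nu_j)=(1-\lambda_j)\big(\tau_i-\gamma_j(x_i)\big).\tag{3}$$

### Proof of Theorem 1

A *stable tree with root $k$* is a set $T\ni k$ such that every $i\in T\setminus\{k\}$ is stable, is not terminal, and satisfies $p_i<1$ and $d(i)\in T$. Nothing is assumed about the choice of $k$. The main work lies in the following statement.

**Proposition 6.** *There is a number $\chi_0=O(p^{-10}\ln(2/p))$ such that $\sum_{i\in T}w_{ik}\le\chi_0$ for every stable tree $T$ with root $k$.*

Fix $T$, and translate the line so that $x_k=0$. Following delegations from any $j\in T$ leads to $k$. We call the voters visited, including $j$ and $k$, the *ancestors* of $j$. For $i\in T\setminus\{k\}$, the path of $k$ avoids $i$, because $i$ is not terminal. Hence (1) applies to every $j\in T$ of which $i$ is not an ancestor.

Define the *depth* of $i\in T$ as $s_i=-\ln w_{ik}$. Then $s_k=0$ and $\lambda_i=e^{-s_i}\lambda_k$. For $i\ne k$,
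$$s_i-s_{d(i)}=-\ln(1-p_i)\ge-\ln(1-p)\ge p.\tag{4}$$
For $s\ge0$, the *cut* at depth $s$ is
$$A(s)=\{i\in T\setminus\{k\}:s_{d(i)}\le s<s_i\}.$$
Each $i\ne k$ belongs to $A(s)$ on an interval of length at least $p$, on which $e^{-s}\ge w_{ik}$. Therefore
$$\sum_{i\in T}w_{ik}\le1+\frac1p\int_0^\infty e^{-s}|A(s)|\,\mathrm ds.\tag{5}$$

To compare voters in one cut, we interpolate between their lotteries. For $i\in A(s)$ and $0\le u\le s$, let $i(u)$ be the unique ancestor of $i$ in $A(u)$. Put
$$\nu_{i,s}=\big(1-e^{s_{d(i)}-s}\big)[i]+e^{s_{d(i)}-s}\,\nu_{d(i)}=e^{-s}\nu_k+\int_0^se^{u-s}\,[i(u)]\,\mathrm du,\tag{6}$$
where the second equality follows by iterating (2). This lottery is a convex combination of $\nu_{d(i)}$ and $\nu_i$. Its loss probability is $e^{-s}\lambda_k$, the same for all $i\in A(s)$. Define the $1$-Lipschitz function
$$f_{i,s}(x)=\sum_{y\in V}\nu_{i,s}(y)\,|x-x_y|.$$
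The first lemma shows that the voters in a cut keep apart.

**Lemma 7.** *Distinct voters $i,j\in A(s)$ satisfy $|x_i-x_j|\ge\frac p3\,f_{i,s}(x_i)$.*

*Proof.* Write $\ell=|x_i-x_j|$, and drop the index $s$ from $f$. Voter $i$ is an ancestor of neither $j$ nor $d(j)$. By (1) and the linearity of $C_i$,
$$C_i(\nu_{j,s})\ge c_i\ge e^{s_{d(i)}-s}c_i=C_i(\nu_{i,s})=:a.$$
The two lotteries have equal loss probabilities, so $f_i(x_i)\le f_j(x_i)$. By symmetry, $f_j(x_j)\le f_i(x_j)$. The Lipschitz property now gives $f_j(x_i)\le f_i(x_i)+2\ell$, that is, $C_i(\nu_{j,s})\le a+2\ell$.

Since $\nu_j=(1-e^{s-s_j})[j]+e^{s-s_j}\nu_{j,s}$, another application of (1) yields
$$e^{s-s_{d(i)}}a=c_i\le C_i(\nu_j)\le e^{s-s_j}a+2\ell.$$
Using $f_i(x_i)\le a$ and $s\ge s_{d(i)}$, and then exchanging $i$ and $j$, we obtain
$$\big(1-e^{-(s_j-s_{d(i)})}\big)f_i(x_i)\le2\ell,\qquad\big(1-e^{-(s_i-s_{d(j)})}\big)f_j(x_j)\le2\ell.$$
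By (4), the numbers $s_j-s_{d(i)}$ and $s_i-s_{d(j)}$ sum to at least $-2\ln(1-p)$. One of the two prefactors is therefore at least $p$. If it is the first, then $f_i(x_i)\le2\ell/p$. If it is the second, then $f_i(x_i)\le f_j(x_i)\le f_j(x_j)+\ell\le3\ell/p$. ∎

An *octave* is an interval $[2^a,2^{a+1}]$ or $[-2^{a+1},-2^a]$ with $a\in\mathbb Z$. Let $\eta=p/30$.

**Lemma 8.** *For every $S\geq 0$, every octave $I$ contains at most $5p^{-2}e^{(1-\eta)S}$ voters of $A(S)$.*

*Proof.* Assume $A(S)\ne\emptyset$, so that $A(s)\ne\emptyset$ for all $s\in[0,S]$. Define
$$g_s(x)=\min_{i\in A(s)}|x-x_i|,\qquad h_s(x)=e^{-s}p|x|+\int_0^se^{u-s}g_u(x)\,\mathrm du.$$
The function $h_s$ is $1$-Lipschitz and positive away from $0$. Since $\nu_k(k)\ge p$, equation (6) gives $h_s\le f_{i,s}$ for all $i\in A(s)$. By Lemma 7,
$$|x_i-x_j|\ge10\eta\,h_s(x_i)\qquad\text{for distinct }i,j\in A(s).\tag{7}$$

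Consider the potential
$$\Phi(s)=\int_I\frac{\mathrm dx}{h_s(x)}.$$
It is continuous, and $\Phi(0)=(\ln2)/p$. Apart from the finitely many $s$ at which the cut changes, $\partial_sh_s=g_s-h_s$. Hence
$$\Phi'(s)=(1-\eta)\Phi(s)-\int_I\psi(x)\,\mathrm dx,\qquad\text{where }\psi=\frac1{h_s}\Big(\frac{g_s}{h_s}-\eta\Big).$$
We claim that $\int_I\psi\ge-3\eta^2$.

Divide the line at the positions of $A(s)$ and at the midpoints between consecutive positions. Each resulting piece has one endpoint $x_i$ with $i\in A(s)$. Write $H=h_s(x_i)>0$. By (7), the piece has length at least $5\eta H$. At its point at distance $r$ from $x_i$, we have $g_s=r$ and $H-r\le h_s\le H+r$. We use $\eta\le1/30$ in two estimates.

- The function $\psi$ can be negative only where $r<\eta H/(1-\eta)$. There, $h_s\ge H(1-2\eta)/(1-\eta)$ and $\psi\ge-\eta/h_s$. The negative part of $\psi$ on the piece thus integrates to at most $\eta^2/(1-2\eta)\le\frac{15}{14}\eta^2$.
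- Where $3\eta H\le r\le5\eta H$, we have $h_s\le\frac76H$, and so $\psi\ge6\eta/(7H)$. This range contributes at least $\frac{12}7\eta^2$.

Each piece contained in $I$ therefore contributes a nonnegative amount. At most two other pieces overlap $I$ in positive length, and each contributes at least $-\frac{15}{14}\eta^2$. This proves the claim.

It follows that $\Phi'\le(1-\eta)\Phi+3\eta^2$. Integrating,
$$\Phi(S)\le\Big(\frac{\ln2}p+\frac{3\eta^2}{1-\eta}\Big)e^{(1-\eta)S}\le\frac1p\,e^{(1-\eta)S}.$$
By (7) and the Lipschitz property, the interval between two consecutive voters of $A(S)$ in $I$ contributes at least $\ln(1+p/3)\ge p/4$ to $\Phi(S)$. So $I$ contains at most $1+4\Phi(S)/p\le5p^{-2}e^{(1-\eta)S}$ such voters. ∎

Positions are arbitrary, so we must also bound the number of occupied octaves.

**Lemma 9.** *Let $S\ge 0$ and $m=\lceil S/p\rceil+2$. The positions of $A(S)$ can be covered by $O(m^3\ln(2/p))$ octaves.*

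*Proof.* Put $M_k=\gamma_k(0)$, and $M_j=\max\{M_{d(j)},|x_j|\}$ for $j\in T\setminus\{k\}$. By (2), $\mu_j$ is a mixture of $\mu_{d(j)}$ and the point mass at $x_j$, where the latter has weight $p_j/(1-\lambda_j)\ge p$. By induction, $\gamma_j(0)\le M_j$. Call $j\ne k$ a *leap* if $|x_j|>(2/p)M_{d(j)}$.

*Step 1: Leaps in one cut.* Suppose that $A(s)$ contains leaps with positive positions, and let $j^*$ be the rightmost one. Consider the list consisting of $M_k$ and the positions of the ancestors of $j^*$ other than $k$. By (4), it has at most $s/p+2$ entries. We claim that every leap $j\in A(s)$ with $x_j>0$ satisfies $x_j\in[z,2z/p]$ for some entry $z$.

This is clear for $j=j^*$. Otherwise, among the ancestors of $j^*$ with position at least $x_j$, let $i$ be the one of least depth. Then $i\ne k$, because $x_k=0$. Also $i\ne j$, because $j^*$ is its own only ancestor in $A(s)$. Finally, $i$ is not an ancestor of $d(j)$, since then $M_{d(j)}\ge x_i\ge x_j$ and $j$ would not be a leap.

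So (1) applies to $i$ and $j$. Together with (2) and (3), it gives
$$(1-\lambda_{d(i)})\big(\tau_i-\gamma_{d(i)}(x_i)\big)\ge\max\big\{0,\ (1-\lambda_j)\big(\tau_i-\gamma_j(x_i)\big)\big\}.$$
As $s_{d(i)}\le s<s_j$, we have $0<1-\lambda_{d(i)}\le1-\lambda_j$. Hence $\gamma_{d(i)}(x_i)\le\gamma_j(x_i)$. Using $x_i\ge x_j>0$ and $\gamma_{d(j)}(x_i)\le x_i+M_{d(j)}$, we get
$$\gamma_{d(i)}(x_i)\le\gamma_j(x_i)\le x_i-px_j+M_{d(j)}<x_i-\frac p2x_j.$$
The left-hand side is at least $x_i$ minus the mean of $\mu_{d(i)}$, so this mean exceeds $px_j/2$.

Now $\mu_{d(i)}$ is a mixture of $\mu_k$, whose mean is at most $M_k$, and of point masses at the ancestors of $d(i)$ other than $k$. Thus $M_k$ or the position of one of these ancestors is a number $z>px_j/2$. These positions are less than $x_j$ by the choice of $i$, and $M_k\le M_{d(j)}<x_j$. So $z<x_j<2z/p$, as claimed. Leaps with negative positions are handled by reflection.

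*Step 2: The possible values of $M_i$.* By (4), each $j\ne k$ with $s_{d(j)}\le S$ lies in one of the cuts $A(0),A(p),\dots,A((m-2)p)$. Step 1 therefore gives a set $\mathcal Z\ni M_k$ of at most $2m^2$ numbers such that every leap among these voters has $|x_j|\in[z,2z/p]$ for some $z\in\mathcal Z$.

Let $i\in A(S)$. It has at most $m-1$ ancestors other than $k$. At a leap $j$ we have $M_j=|x_j|$. At any other voter, $M_{d(j)}\le M_j\le(2/p)M_{d(j)}$. Starting from the deepest leap among the ancestors of $i$, or from $k$ if there is none, we find that
$$z\le M_i\le(2/p)^{m-1}z\qquad\text{for some }z\in\mathcal Z.\tag{8}$$
Here $z>0$, since $M_i\ge|x_i|>0$.

*Step 3: From $M_i$ to $x_i$.* Set aside the voter of $A(S)$ closest to $0$ on each side, at the cost of two octaves. Every remaining $i\in A(S)$ has another voter of $A(S)$ within distance $|x_i|$. By Lemma 7, $f_{i,S}(x_i)\le3|x_i|/p$.

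In (6), each ancestor of $d(i)$ other than $k$ has weight at least $pe^{-S}$. The term $e^{-S}\nu_k$ contributes at least $pe^{-S}\gamma_k(x_i)\ge pe^{-S}(M_k-|x_i|)$ to $f_{i,S}(x_i)$. Whichever term attains the maximum $M_i$, it follows that
$$f_{i,S}(x_i)\ge pe^{-S}\big(M_i-|x_i|\big).$$
Hence $|x_i|\le M_i\le4p^{-2}e^S|x_i|$. By (8), $|x_i|$ lies in one of at most $2m^2$ intervals, each with endpoint ratio $e^S(2/p)^{m+1}$. Since $S\le m$, each of these intervals is covered by $O(m\ln(2/p))$ octaves, and so is its reflection. ∎

*Proof of Proposition 6.* In Lemma 9 we have $m\le(S+3)/p$. Combining it with Lemma 8 gives
$$|A(S)|=O\big(p^{-5}\ln(2/p)\,(S+3)^3e^{(1-\eta)S}\big),$$
with an absolute implied constant. Substitute this into (5) and use $\int_0^\infty(S+3)^3e^{-\eta S}\,\mathrm dS=O(p^{-4})$. ∎

We now deduce the theorem. Fix any profile and any voter $k$. Let $R$ consist of $k$, the voters in $U(\boldsymbol d)$, the terminal voters, and the voters who always vote. Every path meets $R$. For $r\in R$, the voters whose paths first meet $R$ at $r$ form a stable tree $T_r$ with root $r$.

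If $i\in T_r$ and $w_{ik}>0$, then $w_{ik}=w_{ir}w_{rk}$. By Proposition 6,
$$\mathrm{EVW}(k)\le\chi_0\sum_{r\in R}w_{rk}.$$
A voter $r\ne k$ who always votes has $w_{rk}=0$. A terminal voter $r\ne k$ can reach $k$ only along a cycle through $k$. So $k$ and the terminal voters together contribute at most $\sum_{l\ge0}(1-p)^l=1/p$ to the sum. Therefore
$$\mathrm{EVW}(k)\le\chi_0\Big(\frac1p+\sum_{r\in U(\boldsymbol d)}w_{rk}\Big),\tag{9}$$
and the theorem holds with $\chi=\chi_0/p$. ∎

### Proof of Theorem 2

Fix $k$ and delete its outgoing edge. The voters whose paths contain $k$ now form a tree rooted at $k$. For $v$ in this tree, let $Y_v$ count the ballots from the subtree of $v$ that reach $v$. Then $Y_k=Z_k$ and $Y_v\le Z_v$, so $y_v:=\mathbb E[Y_v]\le\chi$ by Theorem 1.

Let $B_u$ indicate that $u$ abstains. With sums ranging over the children $u$ of $v$,
$$Y_v=1+\sum_uB_uY_u,\qquad y_v=1+\sum_u(1-p_u)y_u.$$
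All the variables $B_u$ and $Y_u$ in the first sum are independent.

Put $\theta=1/(4\chi^2)$ and $\varphi_v=\mathbb E[e^{\theta Y_v}]-1$. We show that $\varphi_v\le2\theta y_v$ by induction from the leaves. By independence,
$$1+\varphi_v=e^\theta\prod_u\big(1+(1-p_u)\varphi_u\big)\le e^a,\qquad\text{where }a=\theta+\sum_u(1-p_u)\varphi_u.$$
The induction hypothesis gives $0\le a\le2\theta y_v-\theta\le2\theta\chi\le1$. Hence
$$\varphi_v\le a+a^2\le2\theta y_v-\theta+4\theta^2\chi^2=2\theta y_v.$$

In particular, $\mathbb E[e^{\theta Z_k}]\le2$ for every $k$. By Markov's inequality, $\sum_ke^{\theta Z_k}\le2n/\varepsilon$ with probability at least $1-\varepsilon$. On this event, convexity shows that every nonempty $Q$ satisfies
$$\exp\Big(\frac\theta{|Q|}\sum_{k\in Q}Z_k\Big)\le\frac1{|Q|}\sum_{k\in Q}e^{\theta Z_k}\le\frac{2n}{\varepsilon|Q|}.$$
Taking logarithms completes the proof. ∎

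### Proof of Theorem 3

Write $U=U(\boldsymbol d)$, and let $V'$ be the set of stable voters with $p_i<1$. We first bound the length of a stable voter's delegation.

**Lemma 10.** *Every $i\in V'$ satisfies $|x_i-x_{d(i)}|\le c_i$.*

*Proof.* Let $j=d(i)$ and $\ell=|x_i-x_j|$, and suppose that $\ell>c_i$. Let $\nu$ be the lottery generated by the part of the path of $i$ after $j$. Then $c_i=p_j\ell+(1-p_j)C_i(\nu)$, which forces $C_i(\nu)<c_i\le\tau_i$. In particular, this part of the path is nonempty.

Let $i$ switch to $d(j)$. This removes $j$ from the path of $i$, unless $j$ lies on a cycle that avoids $i$, in which case it moves $j$ to the end. The new cost is accordingly $C_i(\nu)$ or $C_i(\nu)+\nu(\bot)p_j(\ell-\tau_i)$. Since $\ell-C_i(\nu)>\max\{0,\ell-\tau_i\}$, both values are less than $C_i(\nu)+p_j(\ell-C_i(\nu))=c_i$. This contradicts stability. ∎

*Step 1: A partition into few classes.* Let $L=\lceil\ln(1/\delta)/p\rceil$. Join each voter to the at most $L-1$ voters who come next on their path. Every subgraph of the resulting undirected graph has average degree at most $2(L-1)$, so the graph can be properly colored with $2L$ colors. Distinct voters $i,j$ of the same color satisfy $w_{ji}\le(1-p)^L\le\delta$.

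Subdivide the colors so that tolerances within a class differ by a factor of at most $1+p/2$. This partitions $V'$ into $K=O(\ln(1/\delta))$ classes, where the implied constant depends only on $p$ and $\tau$.

Take distinct $i,j$ in one class. If $i$ switches to $j$ and abstains, then $i$ obtains the former outcome of the ballot of $j$, unless that ballot reaches $i$. In the exceptional case the ballot is lost, at cost $\tau_i\le1$. By stability, $c_i\le C_i(\nu_j)+\delta$. Moreover,
$$C_i(\nu_j)\le|x_i-x_j|+(1+p/2)\,C_j(\nu_j),\qquad C_j(\nu_j)\le(1-p)c_j.$$
Consequently,
$$c_i\le|x_i-x_j|+\delta+(1-p/2)c_j.\tag{10}$$
Adding the symmetric inequality and using $\delta\le|x_i-x_j|$ gives
$$|x_i-x_j|\ge p(c_i+c_j)/8.\tag{11}$$

*Step 2: Lost ballots.* By (11), the intervals with centers $x_i$ and radii $pc_i/8$ have disjoint interiors within a class. They lie in $[-1/8,9/8]$, because $c_i\le\tau_i\le1$. So the costs in a class sum to at most $5/p$. The ballot of $i\in V'$ is lost with probability at most $c_i/\tau$. Hence the expected number of lost ballots is at most $5K/(p\tau)+|U|$.

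*Step 3: Delegations across the threshold.* Fix a class, and let $Y$ be the set of its members with $x_i<t<x_{d(i)}$. We show that $|Y|\le50/p^2$.

Assume $Y\ne\emptyset$. Put $r_i=t-x_i$, let $o\in Y$ minimize $r_o+c_o$, and call this minimum $c^*$. Lemma 10 gives $c_i\ge\max\{r_i,\delta\}$ for all $i\in Y$. Thus $c_i\ge c^*/2$ and $\delta\le c^*$. Every $j\in Y$ also satisfies
$$c_j\le r_j+r_o+\delta+c_o\le r_j+2c^*,$$
by (10) if $j\ne o$, and trivially otherwise.

Let $i$ be the leftmost voter of $Y$. For every other $j\in Y$, inequality (10) gives
$$r_i\le c_i\le(r_i-r_j)+c^*+(1-p/2)(r_j+2c^*),$$
and so $r_j\le6c^*/p$. By (11), the voters of $Y$ are at least $pc^*/8$ apart. Hence $|Y|\le48/p^2+2\le50/p^2$.

The same bound holds for delegations from right to left. Let $B$ be the set of all voters $j$ with $p_j<1$ whose delegate lies on the other side of $t$. We have shown that $|B|\le100K/p^2+|U|$.

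*Step 4: Ballots cast for the wrong side.* Every such ballot reaches a voter of $B$. By Theorem 1, and because $\sum_jw_{ij}\le1/p$ for each $i$, the expected number of such ballots is at most
$$\sum_{j\in B}\mathrm{EVW}(j)\le\chi\Big(|B|+\sum_{i\in U}\sum_{j\in B}w_{ij}\Big)\le\chi\Big(\frac{100K}{p^2}+\frac{2|U|}p\Big).$$
Together with Step 2, this proves the theorem. ∎

### Proof of Observation 4

Let $m\ge2$ be even and $\delta=4^{-m}$. Place $m$ voters with voting probability $1/2$ at $\delta,2\delta,\dots,m\delta$, and let $t=(m+1)\delta/2$. Arrange them in one cycle that alternates between the two sides of $t$. At each multiple of $\delta$ in $[3/4,1]$, add a self-delegating voter who always votes. Then $n=\Theta(1/\delta)$. All tolerances are $1/2$.

The added voters are stable. A voter $i$ on the cycle has $c_i\le m\delta+2^{-m}<2^{1-m}$. Any other choice on the cycle, including self-delegation, drops at least one voter from the path of $i$, and so costs at least $2^{1-m}$. Choosing an added voter costs at least $5/8$. Hence the profile is an equilibrium.

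With probability $1/4$, a given voter on the cycle abstains while their delegate votes. So at least $m/4=\Omega(\log n)$ voters are miscounted in expectation. ∎

### Proof of Theorem 5

Equations (1)–(3) remain valid in $\mathbb R^D$, with $|\cdot|$ denoting the Euclidean norm.

**Part 1.** Let $i$ and $j$ be distinct non-root members of a stable tree with $d(i)=d(j)=v$. By (1) and (2),
$$c_i\le p_j|x_i-x_j|+(1-p_j)c_i,$$
so $|x_i-x_j|\ge c_i$. By (3), $c_i\le\tau_i$ implies $c_i\ge\gamma_v(x_i)$. If $\bar x$ is the mean of $\mu_v$, then $\gamma_v(x_i)\ge|x_i-\bar x|$ by convexity. Exchanging $i$ and $j$, we obtain
$$|x_i-x_j|\ge\max\{|x_i-\bar x|,|x_j-\bar x|\}.$$
So any two children of $v$ not located at $\bar x$ subtend an angle of at least $60^\circ$ there.

Map each child to its unit direction from $\bar x$, or to $0$ if it is located at $\bar x$. The images lie in the unit ball and are at least $1$ apart. Comparing the volumes of balls of radii $1/2$ and $3/2$ shows that $v$ has at most $3^D$ children.

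Abstention probabilities are at most $3^{-D}/2$, so the sum in Proposition 6 is at most $\sum_{l\ge0}2^{-l}=2$. The derivation of (9) uses no geometry. With $p=5/6$, it gives $\mathrm{EVW}(k)\le2/p<3$.

**Part 2.** There are $b$ unit vectors $v_1,\dots,v_b$ with pairwise distances at least $1.3$. If $b=2D$, take the coordinate vectors and their negatives. Otherwise, sample them independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given inner product exceeds $0.15$ with probability at most $e^{-0.01125D}$, and there are fewer than $e^{0.01D}$ pairs. So for some choice all distances are at least $\sqrt{1.7}>1.3$.

Fix a height $h\geq 1$. Create one voter for each word $a_1\dots a_g$ over $\{1,\dots,b\}$ with $0\le g\le h$, at position $\sum_{l=1}^g10^{-l}v_{a_l}$. The empty word is the root, who always votes and self-delegates. Every other voter abstains with probability $q$ and delegates to the word obtained by deleting the last letter. All tolerances equal $q^{-h}$.

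The root is stable. Consider a voter $i$ of length $g\ge1$. Given that $i$ abstains, the ballot traverses the $l$-th edge of its path with probability $q^{l-1}$, and it is never lost. Hence
$$c_i\le10^{-g}\sum_{l\ge1}(10q)^{l-1}\le\tfrac{10}9\cdot10^{-g}.$$
Choosing a word that has $i$ as a prefix loses the ballot with probability at least $q^h$. This costs at least $1$ and is not profitable.

Now let $j\ne d(i)$ be a word that does not have $i$ as a prefix. Let $l-1$ be the length of the longest common prefix of $i$ and $j$. There are three cases.

- If $j$ is a prefix of $i$, then $l<g$ and $|x_i-x_j|\ge(1-\frac19)10^{-l}$.
- If $j$ is not a prefix of $i$ and $l<g$, then $|x_i-x_j|\ge(1.3-\frac29)10^{-l}$.
- If $j$ is not a prefix of $i$ and $l=g$, then $|x_i-x_j|\ge(1.3-\frac19)10^{-g}$.

In each case $|x_i-x_j|>\frac{10}9\cdot10^{-g}\ge c_i$. These bounds also show that all positions are distinct.

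If $i$ switches to such a voter $j$, the ballot is either cast at a distance greater than $c_i$ without having reached $d(i)$, or it reaches $d(i)$ and continues as before. So the switch is not profitable, and the profile is an equilibrium.

Finally, $n=\sum_{g=0}^hb^g\le2b^h$ and $bq>1$. The root therefore has expected voting weight at least
$$(bq)^h=(b^h)^{1-\ln(1/q)/\ln b}\ge(n/2)^{1-\ln(1/q)/\ln b}.\qquad∎$$
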